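# Patches are easier to certify than points: the price of spatial tolerance in MEG/EEG source imaging

Claude

*Autonomous unpublished manuscript*

## Abstract

A source map obtained from magnetoencephalography (MEG) or electroencephalography (EEG) controls the δ-FWER when, with high probability, every reported location lies within distance δ of a true source. A larger δ buys sensitivity, and we ask at what rate. We work in the multi-task model with $T$ time samples and require the guarantee for all signals with at most $s$ sources. For every design and signal we identify one number, the margin, that bounds the sensitivity of every valid procedure. A single valid procedure detects a source once its margin exceeds a threshold independent of $T$. We then evaluate the margin on a smooth cortex, under a non-degeneracy condition that we verify for an EEG model. Certifying a point source takes an energy of order exactly $\delta^{-2s}+\sqrt T\,\delta^{-s}$. For a patch of $w\times w$ dipoles with diameter comparable to δ, the exponent $s$ drops to $s/w+O(\sqrt s)$, whatever the time courses. The gain is governed by the least degree of an algebraic curve through the patch.

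## 1 Introduction

Neighbouring cortical dipoles produce almost the same M/EEG measurements, so false discoveries cannot usefully be counted vertex by vertex. Chevalier et al. (2020) count only those made at distance at least δ from the true sources. They control the resulting δ-FWER with an ensemble of clustered desparsified multi-task Lasso estimators, under assumptions on the compressed design. Varying the number of clusters, they observe a trade-off between sensitivity and spatial specificity, which they regard as fundamental. They also treat a single dipole as an unfavourable case for their method, and obtain their best results on patches of about ten dipoles.

Their theory, like that of Chevalier et al. (2021), concerns validity. This leaves two questions. How strong must a source be before *any* valid method can certify it at tolerance δ? And is a point source hard only for clustering, or for every method?

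The nearest answers come from super-resolution. Worst-case errors there grow like a power of the inverse separation, with an exponent linear in the number of sources (Donoho, 1992; Batenkov et al., 2021). This remains so in two dimensions and with several snapshots (Liu and Ammari, 2022; Liu et al., 2022). Such bounds do not depend on the shape of the source. Diab and Batenkov (2024) show that the conditioning of a *given* cluster depends on the algebraic varieties containing it, and leave minimax bounds for future work. To certify a source, however, one must exclude every competing support, including those designed to imitate it. To our knowledge, the effect of shape on this problem has not been studied.

Our first contribution characterizes sensitivity under δ-FWER control, signal by signal and for an arbitrary design, up to a factor independent of $T$. Our second and main contribution evaluates the trade-off on a smooth cortex: *i)* exactly for point sources, and *ii)* with the sharp leading term of the exponent for patches. Our third contribution is to prove the required non-degeneracy for EEG in a homogeneous head.

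## 2 Theoretical Background

This section sets up the model, gives two results that hold for all designs, and specializes them to smooth forward models. The proofs are in Appendix A.

### 2.1 Model and notation

We observe
$$\mathbf Y=\mathbf X\mathbf B+\mathbf E,\qquad \mathbf X\in\mathbb R^{n\times p},\quad \mathbf B\in\mathbb R^{p\times T}.$$
The rows of $\mathbf E$ are independent $\mathcal N(0,\mathbf M)$, with $\mathbf M$ known and invertible. Right multiplication by $\mathbf M^{-1/2}$ preserves the row support $\mathrm{Supp}(\mathbf B)$, so we take $\mathbf M=\mathbf I$. The *energy* of source $j$ is $\|\mathbf B_{j,.}\|^2$ after this whitening. We write $\mathcal B_s$ for the matrices with at most $s$ nonzero rows.

The distance from location $j$ to a set $S$ is $d(j,S)$, with $d(j,\emptyset)=\infty$. The orthogonal projector on the span of the columns $\mathbf X_S$ is $\boldsymbol\Pi_S$, and $\boldsymbol\Pi_S^\perp=\mathbf I-\boldsymbol\Pi_S$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the spectral norm.

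### 2.2 Metrics for error control and sensitivity

A procedure, possibly randomized, returns a set $\hat R\subset[p]$. It controls the δ-FWER at level α on $\mathcal B_s$ if
$$\mathbb P_{\mathbf B}\big(\exists j\in\hat R:\ d(j,\mathrm{Supp}(\mathbf B))\ge\delta\big)\le\alpha\qquad\text{for all }\mathbf B\in\mathcal B_s.$$

The waveforms are not known beforehand. We therefore define the *sensitivity* at $(j,\mathbf B)$ as $\mathbb E_{\mathbf Q}\,\mathbb P_{\mathbf B\mathbf Q}(j\in\hat R)$, where $\mathbf Q$ is uniform on the orthogonal group $O(T)$. This rotation preserves the locations, energies and mutual inner products of the sources. For a procedure that depends on the data only through $\mathbf Y\mathbf Y^\top$, sensitivity is ordinary power.

### 2.3 A bound on every procedure

Put $\boldsymbol\Theta=\mathbf X\mathbf B$, $\mathbf G=\boldsymbol\Theta\boldsymbol\Theta^\top$ and $\mathbf W=\mathbf G(\mathbf G+T\mathbf I)^{-1/2}$. A singular value σ of the signal becomes $\sigma^2/\sqrt{\sigma^2+T}$ in $\mathbf W$, which discounts components too weak to reveal their own waveform. The *margin* of location $j$ is
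$$\gamma_j(\mathbf B,\delta)=\min\big\{\|\boldsymbol\Pi_S^\perp\mathbf W\|_{\rm op}:\ |S|\le s,\ d(j,S)\ge\delta\big\}.$$

**Proposition 1.** *For any design, a procedure that controls the δ-FWER at level α on $\mathcal B_s$ has sensitivity at most $\alpha+r\,\gamma_j(\mathbf B,\delta)$ at $(j,\mathbf B)$, where $r=\operatorname{rank}(\mathbf X\mathbf B)$.*

### 2.4 Support elimination

Let $\mathcal V$ be a finite family of subspaces of dimension at most $n_0$, such that any $2s$ or fewer columns of $\mathbf X$ lie in a common member. Set
$$L=2\sqrt{n_0}+\sqrt{2\log(3|\mathcal V|/\alpha)}.$$
The spans of $2s$ columns give $L^2=O(s\log(ep)+\log(1/\alpha))$. The choice $\mathcal V=\{\mathbb R^n\}$ gives $L^2=O(n+\log(1/\alpha))$, however fine the mesh.

**Algorithm 1: support elimination**

1. For $V\in\mathcal V$ with projector $\boldsymbol\Pi_V$, put $\mathbf Y_V=\boldsymbol\Pi_V\mathbf Y$ and
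$$\hat{\mathbf W}_V=(\mathbf Y_V\mathbf Y_V^\top-T\boldsymbol\Pi_V)\big(\mathbf Y_V\mathbf Y_V^\top+(T+L^2)\mathbf I\big)^{-1/2}.$$
2. Retain a support $S$ with $|S|\le s$ if $\|\boldsymbol\Pi_S^\perp\hat{\mathbf W}_V\|_{\rm op}\le4L$ for every $V\in\mathcal V$ containing the columns $\mathbf X_S$.
3. Return $\hat R_\delta=\{j:\ d(j,S)<\delta\text{ for every retained }S\}$.

**Proposition 2.** *For any design and any $\mathbf B\in\mathcal B_s$, with probability at least $1-\alpha$, simultaneously for all $\delta>0$,*
$$\{j:\gamma_j(\mathbf B,\delta)>30L\}\ \subset\ \hat R_\delta\ \subset\ \{j:d(j,\mathrm{Supp}(\mathbf B))<\delta\}.$$

Thus Algorithm 1 is valid without any assumption on the design, and δ may be chosen after seeing the data. The margins of $\mathbf B$ and $\mathbf B\mathbf Q$ are equal. Hence Propositions 1 and 2 determine the margin needed for high sensitivity up to a factor of order $rL$.

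### 2.5 Smooth forward models

From now on the cortex $\mathcal M$ is a compact smooth surface without boundary, and $d$ is its geodesic distance. The columns of $\mathbf X$ are the values on a finite mesh of a smooth lead field $\mathbf x:\mathcal M\to\mathbb R^n$. Restricted eigenvalues tend to zero when the mesh is refined. We use instead a condition that does not involve the mesh.

**(H)** There is $K$ such that, for all $u_1,\dots,u_{2s}\in\mathcal M$, $\boldsymbol\beta\in\mathbb R^{2s}$ and smooth $\varphi:\mathcal M\to\mathbb R$,
$$\Big|\sum_i\beta_i\varphi(u_i)\Big|\le K\,\|\varphi\|_{C^{2s}}\,\Big\|\sum_i\beta_i\mathbf x(u_i)\Big\|.$$

In words, a sparse current that is nearly silent must be nearly zero against smooth test functions.

**Proposition 3.** *Let the head be a bounded connected smooth domain of constant conductivity. Let $\mathcal M$ be an analytic surface inside it, carrying normally oriented dipoles. Every dense sequence of scalp electrodes has a finite initial segment whose EEG lead field satisfies (H). Moreover, if an analytic $\mathbf x$ satisfies (H), then so does $\mathbf A\mathbf x$ for almost every $\mathbf A\in\mathbb R^{6s\times n}$.*

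### 2.6 The trade-off for points and patches

Fix $o\in\mathcal M$ and a disc of normal coordinates centred at $o$, in which $d(o,u)=\|u\|$. Fix also $k\ge0$ distinct points $o_1,\dots,o_k\ne o$. The mesh is any finite set containing the $o_i$ and the points of $h\mathbb Z^2$ in this disc.

A finite set $P\subset\mathbb Z^2$ is a *patch of width $w$* if it lies on $w$ horizontal rows which, in some order, contain at least $w,w-1,\dots,1$ of its points. For example, a $w\times w'$ rectangle with $w\le w'$ has width $w$. Let τ be the least degree in which polynomials interpolate arbitrary data on $P$.

Fix $R>\max_{u\in P}\|u\|$ and $\kappa\ge1$. The tolerance is $\delta=Rh$. The signal has support $hP\cup\{o_1,\dots,o_k\}$, and each source has energy between $\mathcal E$ and $\kappa\mathcal E$. Signs and time courses are arbitrary. Put $s_0=s-k$, assume $s_0\ge|P|$, and define
$$m=\Big\lfloor\frac{s_0}{w}+\frac{w-1}2\Big\rfloor,\qquad m'=m+\max\big(\tau,\lfloor\sqrt{2s_0}\rfloor-2\big).$$
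When $|P|=1$, set instead $m'=m=s_0$. In that case $\tau=0$.

**Proposition 4.** *Fix $\alpha\in(0,1/2)$. There are $c,C,h_0>0$, independent of $T$, $\mathcal E$, the mesh and the time courses, such that the following holds for $h\le h_0$.*

*i) If a procedure controls the δ-FWER at level α on $\mathcal B_s$ and has sensitivity at least $1-\alpha$ at $(o,\mathbf B)$, then*
$$\mathcal E\ge c\big(\delta^{-2m}+\sqrt T\,\delta^{-m}\big).$$

*ii) Under (H), Algorithm 1 with $\mathcal V=\{\mathbb R^n\}$ has sensitivity at least $1-\alpha$ at $(o,\mathbf B)$ whenever*
$$\mathcal E\ge C\big(\delta^{-2m'}+\sqrt T\,\delta^{-m'-\tau}\big).$$

For a point source the two bounds agree up to constants. For a $w\times w$ square we have $\tau=2w-2\le2\sqrt{s_0}$. So $m$, $m'$ and $m'+\tau$ all equal $s_0/w+O(\sqrt{s_0})$, with an absolute implied constant.

The mechanism behind *i)* is that a competitor can imitate a point to order $s_0$ by placing all its dipoles on one line through it. To imitate a patch it shares them among $w$ lines. Part *ii)* shows that no arrangement does substantially better, even with colliding dipoles of unbounded amplitude.

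## 3 Examples

We now read off the effects of shape and of window length. The figures below are values of the proved exponents, not simulation results.

### 3.1 Effect of the shape of the source

Take $s_0=30$ and fix $T$. As $\delta\to0$, the energy needed lies between constant multiples of $\delta^{-2m}$ and $\delta^{-2m'}$.

| Source | $w$ | τ | $m$ | $m'$ |
|---|---|---|---|---|
| One dipole | 1 | 0 | 30 | 30 |
| Ten dipoles in a row | 1 | 9 | 30 | 39 |
| Ten dipoles in a $2\times5$ rectangle | 2 | 5 | 15 | 20 |
| Ten dipoles in a triangle | 4 | 3 | 9 | 14 |

The three arrangements of ten dipoles have disjoint ranges. The gain therefore comes from the width of the patch, and not from its total energy or its number of dipoles.

### 3.2 Effect of the window length

For a point source, the smallest tolerance that can be certified is of order
$$\Big(\frac{\mathcal E+T}{\mathcal E^2}\Big)^{1/(2s_0)}$$
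when this quantity is small. Adding silent samples to the window costs only a constant factor until $T$ reaches $\mathcal E$.

Residuals alone cannot attain this rate. For the competing support $S$ built in Appendix A.6, any test based on $\boldsymbol\Pi_S^\perp\mathbf Y$ needs $\mathcal E\ge c\sqrt T\,\delta^{-2m}$ (Remark 1). This covers the $\chi^2_T$ statistic $\|\mathbf Y^\top\mathbf z\|^2$ with $\mathbf z\perp\mathbf X_S$, which is the idealized form of the desparsified multi-task statistic. Algorithm 1 does better because it correlates the residual with the fitted signal, which reveals the waveform.

### 3.3 Summary, guidelines and limitations

**Summary.** A point source is harder to certify than a wide patch for every valid method. The energy exponent is divided, to leading order, by the width of the patch.

**Guidelines.** The exponent depends on the sparsity covered by the guarantee, even when only one source is active. A claim of δ-FWER control should therefore state $s$. The guarantees of Chevalier et al. (2020) cover only signals satisfying their compression assumptions, so they do not conflict with Proposition 4. Requiring nearby sources to share a sign does not by itself remove the lower bound (Remark 2).

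**Limitations.** For patches, we do not locate the exponent between $m$ and $m'$. The constants in Proposition 4 depend on $s$, the patch and the lead field, and they are not explicit. Algorithm 1 enumerates supports, so its cost is exponential in $s$. It also needs $\mathbf M$, whereas the lower bounds hold a fortiori when $\mathbf M$ is unknown. We have not verified (H) for MEG or for layered heads. Only Proposition 4 *ii)* relies on it.

## 4 Conclusion

Under δ-FWER control, sensitivity is governed by the distance from the shrunk signal $\mathbf W$ to the competing supports. On a smooth cortex this distance decays like a power of δ. To leading order, the exponent is the number of dipoles available to a competitor divided by the width of the source. Finding the exact exponent for patches, and attaining it without enumerating supports, remain open.

## 5 Statement of broader impact

Source maps inform clinical decisions, including presurgical mapping. Our bounds show how strongly a guarantee of spatial precision depends on the signals it covers. They concern an idealized model and are not clinical error bars.

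# APPENDIX

## A Proofs

### A.1 Probability lemma

**Lemma 1.** *Let $\boldsymbol\Theta\in\mathbb R^{n\times T}$ have rank $r$, and define $\mathbf W$ as in Section 2.3. For any orthogonal projector $\boldsymbol\Pi$, the laws $\mathbb P_1$ of $\boldsymbol\Theta\mathbf Q+\mathbf E$ and $\mathbb P_0$ of $\boldsymbol\Pi\boldsymbol\Theta\mathbf Q+\mathbf E$ satisfy*
$$\mathrm{TV}(\mathbb P_1,\mathbb P_0)\le r\|\boldsymbol\Pi^\perp\mathbf W\|_{\rm op}.$$

*Proof.* Assume $r\ge1$. Write $\boldsymbol\Theta\mathbf Q=\sum_{a\le r}\sqrt{\lambda_a}\,\mathbf u_a\mathbf q_a^\top$, where the $\mathbf u_a$ are fixed orthonormal vectors and $(\mathbf q_a)$ is a uniform orthonormal frame. Expectations are taken under $\mathbb P_1$, and $\hat{\mathbf q}_a=\mathbb E[\mathbf q_a\mid\mathbf Y]$.

The matrix $\boldsymbol\Pi\mathbf Y$ has the same law under $\mathbb P_0$ and $\mathbb P_1$. Given $\boldsymbol\Pi\mathbf Y$, the matrix $\boldsymbol\Pi^\perp\mathbf Y$ is standard Gaussian on its range under $\mathbb P_0$. Under $\mathbb P_1$ its density relative to that Gaussian is
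$$\varrho(\mathbf Z)=\mathbb E\big[\exp(\langle\mathbf Z,\boldsymbol\Pi^\perp\boldsymbol\Theta\mathbf Q\rangle-\tfrac12\|\boldsymbol\Pi^\perp\boldsymbol\Theta\|^2)\mid\boldsymbol\Pi\mathbf Y\big].$$
By Bayes' formula, $\nabla\log\varrho(\boldsymbol\Pi^\perp\mathbf Y)=\boldsymbol\Pi^\perp\mathbb E[\boldsymbol\Theta\mathbf Q\mid\mathbf Y]$. We apply conditionally the Gaussian log-Sobolev inequality $\int\varrho\log\varrho\le\frac12\int\|\nabla\log\varrho\|^2\varrho$ (Gross, 1975):
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\tfrac12\mathbb E\Big\|\sum_a\sqrt{\lambda_a}\,\boldsymbol\Pi^\perp\mathbf u_a\hat{\mathbf q}_a^\top\Big\|^2=\tfrac12\sum_a\lambda_a\|\boldsymbol\Pi^\perp\mathbf u_a\|^2\,\mathbb E\|\hat{\mathbf q}_a\|^2.\tag{1}$$
The cross terms vanish by symmetry. Indeed, changing the signs of $\mathbf q_a$ and $\mathbf u_a^\top\mathbf Y$ preserves the joint law, negates $\hat{\mathbf q}_a$ and fixes every other $\hat{\mathbf q}_b$.

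By Jensen's inequality, revealing the $\mathbf q_b$ with $b\ne a$ can only increase $\mathbb E\|\hat{\mathbf q}_a\|^2$. Given these vectors, $\mathbf q_a$ is uniform on the unit sphere of a space of dimension $T'=T-r+1$. Let $\boldsymbol\xi$ be the projection of $\mathbf Y^\top\mathbf u_a$ on that space, so that $\mathbb E\|\boldsymbol\xi\|^2=\lambda_a+T'$. The posterior mean has norm $Z'(t)/Z(t)$ at $t=\sqrt{\lambda_a}\|\boldsymbol\xi\|$. Here $Z(t)=\sum_i\mu_{2i}t^{2i}/(2i)!$ is the moment generating function of one coordinate on the sphere.

Since $\mu_{2i+2}=\mu_{2i}(2i+1)/(T'+2i)$, termwise comparison gives $Z'(t)\le tZ(t)/T'$. Hence
$$\mathbb E\|\hat{\mathbf q}_a\|^2\le\min\Big(1,\frac{\lambda_a(\lambda_a+T')}{T'^2}\Big)\le\frac{3\lambda_a}{\lambda_a+T'}\le\frac{3r\lambda_a}{\lambda_a+T}.$$
For the second inequality, distinguish $\lambda_a\ge T'/2$ from $\lambda_a<T'/2$. The third uses $rT'\ge T$.

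Now (1) gives $\mathrm{KL}\le\frac32r\|\boldsymbol\Pi^\perp\mathbf W\|^2\le\frac32r^2\|\boldsymbol\Pi^\perp\mathbf W\|_{\rm op}^2$, and Pinsker's inequality concludes. ∎

### A.2 Proof of Proposition 1

Take $S$ with $|S|\le s$ and $d(j,S)\ge\delta$. Write $\boldsymbol\Pi_S\boldsymbol\Theta=\mathbf X\mathbf B'$ with $\mathrm{Supp}(\mathbf B')\subset S$. Under every $\mathbf B'\mathbf Q$, reporting $j$ is an error, so it has probability at most α. Apply Lemma 1 with $\boldsymbol\Pi=\boldsymbol\Pi_S$, and minimize over $S$. ∎

### A.3 Proof of Proposition 2

For a standard Gaussian $a\times b$ matrix with $a\le b$, each of the events $\sigma_{\max}>\sqrt b+\sqrt a+t$ and $\sigma_{\min}<\sqrt b-\sqrt a-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

Let $\boldsymbol\Pi_{\rm row}$ project on the row space of $\boldsymbol\Theta$, whose dimension is at most $n_0$. By a union bound, with probability at least $1-\alpha$, all $V\in\mathcal V$ and all unit $\mathbf y\in V$ satisfy
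$$\big|\|\mathbf E^\top\mathbf y\|-\sqrt T\big|\le L,\qquad\|\boldsymbol\Pi_{\rm row}\mathbf E^\top\mathbf y\|\le L.$$
If $\dim V>T$, the lower bound on $\|\mathbf E^\top\mathbf y\|$ is automatic because $L>\sqrt T$. We work on this event.

The symmetric form $\mathbf E\mathbf E^\top-T\mathbf I$ has norm at most $2L\sqrt T+L^2$ on $V$. Expanding $\mathbf Y\mathbf Y^\top$, we get for unit $\mathbf y,\mathbf z\in V$
$$|\mathbf y^\top(\mathbf Y\mathbf Y^\top-T\mathbf I-\mathbf G)\mathbf z|\le L\big(\|\boldsymbol\Theta^\top\mathbf y\|+\|\boldsymbol\Theta^\top\mathbf z\|+2\sqrt T+L\big).\tag{2}$$
Also, $\|\mathbf Y^\top\mathbf y\|$ and $\|\boldsymbol\Theta^\top\mathbf y\|$ differ by at most $\sqrt T+L$. Step 2 of the algorithm requires exactly that
$$\mathbf y^\top(\mathbf Y\mathbf Y^\top-T\mathbf I)\mathbf z\le4L\big(\|\mathbf Y^\top\mathbf y\|^2+T+L^2\big)^{1/2}\tag{3}$$
for all unit $\mathbf y,\mathbf z\in V$ with $\mathbf z\perp\mathbf X_S$.

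*Second inclusion.* For the true support, $\boldsymbol\Theta^\top\mathbf z=0$. By (2), the left side of (3) is at most $L(\|\mathbf Y^\top\mathbf y\|+3\sqrt T+2L)$. Then (3) follows from Cauchy–Schwarz, as $\sqrt{14}<4$. So the true support is retained.

*First inclusion.* It suffices to show that every retained $S$ has $\|\boldsymbol\Pi_S^\perp\mathbf W\|_{\rm op}\le30L$. Choose $V$ containing the columns indexed by $S\cup\mathrm{Supp}(\mathbf B)$. The range of $\boldsymbol\Pi_S^\perp\mathbf W$ lies in $V$. So we need only bound $\|\mathbf W\mathbf z\|$ for unit $\mathbf z\in V$ orthogonal to $\mathbf X_S$.

Put $b=\|\boldsymbol\Theta^\top\mathbf z\|$. Combining (2) and (3), and using homogeneity, we get for all $\mathbf y\in V$
$$\mathbf y^\top\mathbf G\mathbf z\le L\big(5\|\boldsymbol\Theta^\top\mathbf y\|+(b+10\sqrt T+9L)\|\mathbf y\|\big).\tag{4}$$
With $\mathbf y=\mathbf z$ and $\bar L=\max(L,\sqrt T)$, this gives $b^2\le6\bar Lb+19\bar L^2$, hence $b\le9\bar L$.

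If $L\ge\sqrt T$, then $\|\mathbf W\mathbf z\|\le b\le9L$. Otherwise (4) yields
$$\mathbf y^\top\mathbf G\mathbf z\le L\big(5\|\boldsymbol\Theta^\top\mathbf y\|+28\sqrt T\|\mathbf y\|\big)\le30L\big(\mathbf y^\top(\mathbf G+T\mathbf I)\mathbf y\big)^{1/2}.$$
Taking $\mathbf y=(\mathbf G+T\mathbf I)^{-1}\mathbf G\mathbf z$, which lies in $V$, gives $\|\mathbf W\mathbf z\|^2\le30L\|\mathbf W\mathbf z\|$. ∎

### A.4 Proof of Proposition 3

We use Kergin interpolation (Kergin, 1980; Micchelli, 1980). Given ℓ nodes in a disc, with repetitions allowed, a smooth φ has a polynomial interpolant of degree less than ℓ with two properties. Its coefficients are bounded by $C\|\varphi\|_{C^{\ell-1}}$, uniformly in the nodes. It tends to the Taylor polynomial when all the nodes tend to one point.

Let $x_e$ be the lead field of electrode $e$, relative to a fixed reference. Suppose that no initial segment satisfies (H). Then there are signed measures $\beta_\nu$ with at most $2s$ atoms and norm one in the dual of $C^{2s}$, such that $\beta_\nu(x_e)\to0$ for each $e$ in the sequence.

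Pass to a subsequence along which the atoms converge, and split $\beta_\nu$ according to their distinct limits $v_1,\dots,v_l$. In an analytic chart at $v_i$, the moments of degree less than $2s$ of the $i$-th part are bounded, as one sees by testing against cut-off monomials. We may assume that they converge.

On each part, φ can be replaced by its Kergin interpolant with $\ell=2s$. This shows that the moments cannot all tend to zero, since $\beta_\nu$ has norm one. It also shows that $\beta_\nu(\varphi)\to\sum_iD_i\varphi$, where $D_i$ is a linear combination of derivatives at $v_i$ and some $D_i$ is nonzero. In particular, $\sum_iD_ix_e=0$ for every $e$.

Let $N$ be the Neumann function of the head, and let $\partial_\perp$ be the derivative normal to $\mathcal M$. The potential
$$\psi(\xi)=\sum_iD_i[\partial_\perp N(\cdot,\xi)]$$
is harmonic away from the $v_i$ and has zero normal derivative on the scalp. By density of the electrodes, it is constant on the scalp. By uniqueness in the Cauchy problem, it is constant throughout the head minus the $v_i$.

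If $U$ is harmonic near $v_i$, Green's formula on a small sphere around $v_i$ gives
$$D_i[\partial_\perp U]=\oint(\psi\,\partial_rU-U\,\partial_r\psi)=0.$$
By the Cauchy–Kovalevskaya theorem, every analytic germ on $\mathcal M$ at $v_i$ has the form $\partial_\perp U$. So every $D_i$ is zero, a contradiction.

For the last claim, consider the vectors $\sum_{i\le2s}\beta_i\mathbf x(u_i)$. They form a globally subanalytic cone of dimension at most $6s$. Its set of unit vectors has dimension at most $6s-1$, and so has the compact closure $\mathcal U$ of that set (van den Dries and Miller, 1996).

The pairs $(\mathbf A,\mathbf v)$ with $\mathbf v\in\mathcal U$ and $\mathbf A\mathbf v=0$ therefore form a set of dimension at most $6sn-1$. So almost every $\mathbf A$ has no zero on $\mathcal U$. By compactness, $\|\mathbf A\mathbf v\|\ge c\|\mathbf v\|$ on the cone, which transfers (H) to $\mathbf A\mathbf x$. ∎

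### A.5 Polynomial lemmas

Let $\mathcal P_i$ be the space of real polynomials in two variables of degree at most $i$. Its dimension is $N_i=(i+1)(i+2)/2$. Since $s_0\ge|P|\ge w(w+1)/2$, we have $m\ge w$. The definition of $m$ gives
$$wm-\tfrac{w(w-1)}2\ \le\ s_0\ <\ w(m+1)-\tfrac{w(w-1)}2=N_m-N_{m-w}.\tag{5}$$

**Lemma 2.** *Let $\ell\ge w$. Suppose that $f\in\mathcal P_{\ell-1}$ has at least $\ell,\ell-1,\dots,\ell-w+1$ zeros, respectively, on $w$ distinct parallel lines. Then $f$ is divisible by the product of their equations. In particular, no nonzero polynomial of degree less than $w$ vanishes on $P$.*

*Proof.* On the first line $f$ has more zeros than its degree, so the equation of that line divides it. The quotient keeps the zeros on the other lines, and we repeat. The last statement is the case $\ell=w$. ∎

The next lemma is the main step. It separates the patch from any sequence of competitors, whose points may collide or go to infinity.

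**Lemma 3.** *Let $S_\nu\subset\{u\in\mathbb R^2:\|u\|\ge R\}$ with $|S_\nu|\le s_0$. Along a subsequence, there are $\phi_\nu\in\mathcal P_{m'}$ that vanish on $S_\nu$ and converge to a polynomial equal to 1 at one point $u_*\in P$ and to 0 on the rest of $P$.*

*Proof.* If $P=\{u_*\}$, take
$$\phi_\nu(u)=\prod_{v\in S_\nu}\Big(1-\frac{\langle u-u_*,v-u_*\rangle}{\|v-u_*\|^2}\Big).$$
The coefficients are bounded, so a subsequence converges.

In general, let $J_\nu\subset\mathcal P_m$ be the subspace of polynomials vanishing on $S_\nu$. Along a subsequence, $J_\nu$ has constant dimension and converges in the Grassmannian to a subspace $J$. By (5), $\dim J>N_{m-w}$. Every $g\in J$ is a limit of polynomials $g_\nu\in J_\nu$.

Suppose first that $g(u_*)\ne0$ for some $g\in J$ and $u_*\in P$. Multiply $g_\nu/g(u_*)$ by a polynomial of degree at most τ that equals 1 at $u_*$ and 0 on the rest of $P$. The product has degree at most $m+\tau$, and we are done. From now on, assume that every element of $J$ vanishes on $P$.

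*Step 1: an isolated common zero.* Let $a$ be the least integer with $N_a>s_0$. Then $a\le\lfloor\sqrt{2s_0}\rfloor$, and $a\le m$ by (5). Choose $f_\nu\in\mathcal P_a$ of norm one vanishing on $S_\nu$. Along a subsequence, $f_\nu\to f\in J\setminus\{0\}$.

Let $F$ be the greatest common divisor of the elements of $J$. Since $J\subset F\cdot\mathcal P_{m-\deg F}$ and $\dim J>N_{m-w}$, we have $\deg F<w$. By Lemma 2, there is $u_*\in P$ with $F(u_*)\ne0$.

An irreducible real factor of $f$ that vanishes at $u_*$ does not divide $F$. Its multiples in $J$ therefore form a proper subspace. Choose $g\in J$ outside these finitely many subspaces, and take $g_\nu\in J_\nu$ tending to $g$. Then $\gcd(f,g)$ does not vanish at $u_*$. After division by this gcd, the two polynomials have finitely many common complex zeros.

Hence $u_*$ is an isolated zero of $\Phi=(f,g)^\top$ in $\mathbb C^2$. Take a closed ball $\Omega\subset\mathbb C^2$ centred at $u_*$, of radius less than $R-\|u_*\|$, containing no other zero of Φ. It avoids every $S_\nu$. For large ν, the map $\Phi_\nu=(f_\nu,g_\nu)^\top$ has no zero on $\partial\Omega$.

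*Step 2: a residue formula.* We use the Cauchy–Fantappiè formula (Range, 1986, Chapter IV, §3). Let $\xi\notin\partial\Omega$, and let $\eta:\partial\Omega\to\mathbb C^2$ be smooth with $\eta(\zeta)^\top(\zeta-\xi)=1$. Put
$$\omega(\eta)=c_0\,(\eta_1d\eta_2-\eta_2d\eta_1)\wedge d\zeta_1\wedge d\zeta_2,$$
where $c_0$ is a universal normalizing constant. Then $\int_{\partial\Omega}\omega(\eta)$ does not depend on η. It equals 1 if ξ is inside Ω and 0 if ξ is outside.

Define
$$\theta=\overline\Phi/\|\Phi\|^2,\qquad H(\xi,\zeta)=\int_0^1D\Phi\big(\xi+t(\zeta-\xi)\big)\,dt,\qquad\phi(\xi)=\int_{\zeta\in\partial\Omega}\det H(\xi,\zeta)\,\omega(\theta).$$
The rows of $H$ are polynomials in ξ of degrees at most $a-1$ and $m-1$. So φ is a polynomial of degree at most $a+m-2\le m'$.

If $\Phi(\xi)=0$, then $\Phi(\zeta)=H(\xi,\zeta)(\zeta-\xi)$, so $\eta=H^\top\theta$ satisfies $\eta^\top(\zeta-\xi)=1$. As $H$ is holomorphic in ζ, its differential vanishes when wedged with $d\zeta_1\wedge d\zeta_2$. Therefore $\omega(\eta)=\det H\cdot\omega(\theta)$. It follows that φ equals 1 at zeros of Φ inside Ω and 0 at zeros outside. In particular, $\phi(u_*)=1$ and φ vanishes on $P\setminus\{u_*\}$.

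The same construction with $\Phi_\nu$ gives polynomials $\phi_\nu$ of degree at most $m'$ that vanish on $S_\nu$. The integrands converge uniformly on $\partial\Omega$, coefficient by coefficient in ξ, so $\phi_\nu\to\phi$. Taking real parts of the coefficients finishes the proof. ∎

### A.6 Proof of Proposition 4

We prove that, for small $h$,
$$c\,\frac{h^{m'}\mathcal E}{\sqrt{\mathcal E+Th^{-2\tau}}}\ \le\ \gamma_o(\mathbf B,\delta)\ \le\ C\,\frac{h^m\mathcal E}{\sqrt{\mathcal E+T}},\tag{6}$$
where only the left inequality uses (H).

This implies the proposition. In *i)*, Proposition 1 gives $\gamma_o\ge(1-2\alpha)/s$. By (6), $h^{2m}\mathcal E^2\ge c(\mathcal E+T)$, which forces both $\mathcal E\ge ch^{-2m}$ and $\mathcal E\ge\sqrt{cT}\,h^{-m}$. In *ii)*, a large enough $C$ makes the left side of (6) exceed $30L$, and Proposition 2 applies.

*Right inequality.* On the $w$ rows of $P$, choose respectively $m,m-1,\dots,m-w+1$ lattice points of norm at least $R$. Call this fixed set $S_0$. By (5), $|S_0|\le s_0$. For small $h$, the set $S=hS_0\cup\{o_1,\dots,o_k\}$ therefore competes in the minimum defining $\gamma_o$.

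By Lemma 2, every element of $\mathcal P_{m-1}$ that vanishes on $S_0$ vanishes on $P$. By duality, there are constants $c_{u,v}$ such that $f(u)=\sum_{v\in S_0}c_{u,v}f(v)$ for all $f\in\mathcal P_{m-1}$ and $u\in P$. Taylor's formula gives
$$\mathbf x(hu)-\sum_{v\in S_0}c_{u,v}\,\mathbf x(hv)=O(h^m).$$
The sources at the $o_i$ are reproduced exactly, so
$$\|\boldsymbol\Pi_S^\perp\boldsymbol\Theta\|_{\rm op}\le Ch^m\sqrt{\mathcal E}.\tag{7}$$
Finally, $\|\mathbf G\|_{\rm op}\le C\mathcal E$ implies $\mathbf W^2\preceq C\frac{\mathcal E}{\mathcal E+T}\mathbf G$. Together with (7), this proves the right inequality.

*Left inequality.* We need two facts. First, for any $\mathbf y$ and any $\mathbf z\perp\mathbf X_S$, both nonzero, Cauchy–Schwarz applied to $\mathbf y^\top\mathbf G\mathbf z=\langle(\mathbf G+T\mathbf I)^{1/2}\mathbf y,\mathbf W\mathbf z\rangle$ gives
$$\|\boldsymbol\Pi_S^\perp\mathbf W\|_{\rm op}\ge\frac{\langle\boldsymbol\Theta^\top\mathbf y,\boldsymbol\Theta^\top\mathbf z\rangle}{\|\mathbf z\|\big(\|\boldsymbol\Theta^\top\mathbf y\|^2+T\|\mathbf y\|^2\big)^{1/2}}.\tag{8}$$

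Second, the set $S\cup\mathrm{Supp}(\mathbf B)$ has at most $2s$ points $u_i$. By (H), the linear form $\sum\beta_i\mathbf x(u_i)\mapsto\sum\beta_i\varphi(u_i)$ is well defined, with norm at most $K\|\varphi\|_{C^{2s}}$. So some $\mathbf z$ of at most that norm satisfies $\mathbf z^\top\mathbf x(u_i)=\varphi(u_i)$ for all $i$. We say that $\mathbf z$ *represents* φ.

Suppose the inequality fails. Then there is a sequence of instances with $h_\nu\to0$, and of competing supports $S_\nu$, for which
$$\|\boldsymbol\Pi_{S_\nu}^\perp\mathbf W\|_{\rm op}\ \Big/\ \frac{h_\nu^{m'}\mathcal E}{\sqrt{\mathcal E+Th_\nu^{-2\tau}}}\ \longrightarrow\ 0.\tag{9}$$
Here $T$, $\mathcal E$, $\mathbf B$ and the mesh may depend on ν. Pass to a subsequence along which $|S_\nu|$ is constant and each point of $S_\nu$ converges. Let Λ be the finite set formed by these limits, $o$ and the $o_i$.

Suppose that some $o_i$ is not one of the limits. Let $\mathbf y=\mathbf z$ represent a fixed smooth function equal to 1 near $o_i$ and to 0 near the rest of Λ. For large ν, the vector $\mathbf z$ is bounded and orthogonal to $\mathbf X_{S_\nu}$, and $\boldsymbol\Theta^\top\mathbf z$ is the time course at $o_i$. Then (8) gives the lower bound $c\,\mathcal E/\sqrt{\mathcal E+T}$, which contradicts (9).

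Otherwise every $o_i$ is a limit, so at most $s-k=s_0$ points of $S_\nu$ tend to $o$. After division by $h_\nu$, these points have norm at least $R$. Lemma 3 applied to them gives $\phi_\nu$ and $u_*$. Let $\lambda\in\mathcal P_\tau$ equal 1 at $u_*$ and 0 on the rest of $P$. Let χ be a fixed cutoff supported in the chart, equal to 1 near $o$ and to 0 near the rest of Λ.

Let $\mathbf z$ represent $\chi(u)\phi_\nu(u/h_\nu)$, and let $\mathbf y$ represent $\chi(u)\lambda(u/h_\nu)$. The coefficients of $\phi_\nu$ are bounded, so for large ν
$$\mathbf z\perp\mathbf X_{S_\nu},\qquad\|\mathbf z\|\le Ch_\nu^{-m'},\qquad\|\mathbf y\|\le Ch_\nu^{-\tau}.$$
Write $\mathbf b_u$ for the time course at $h_\nu u$. Then $\boldsymbol\Theta^\top\mathbf y=\mathbf b_{u_*}$ and $\boldsymbol\Theta^\top\mathbf z=\sum_{u\in P}\phi_\nu(u)\mathbf b_u$. By Lemma 3, and since all energies are at most $\kappa\mathcal E$,
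$$\|\boldsymbol\Theta^\top\mathbf z-\mathbf b_{u_*}\|/\sqrt{\mathcal E}\to0.$$
The numerator in (8) is thus eventually at least $\mathcal E/2$. The denominator is at most $Ch_\nu^{-m'}(\mathcal E+Th_\nu^{-2\tau})^{1/2}$. This again contradicts (9), so (6) holds. ∎

**Remark 1.** For the support $S$ in (7), apply Lemma 1 to the signal $\boldsymbol\Pi_S^\perp\boldsymbol\Theta$ and the zero projector. The law of $\boldsymbol\Pi_S^\perp\mathbf Y$ is within $Ch^{2m}\mathcal E/\sqrt T$ in total variation of its law under any signal supported on $S$. This proves the claim about residual tests in Section 3.2.

**Remark 2.** The points of $S_0$ may be taken more than $2R$ apart, and the argument of Appendix A.2 needs validity only for signals supported on $S$. So Proposition 4 *i)* still holds if error control is required only for sources that are pairwise more than δ apart. Such signals satisfy the sign condition of Chevalier et al. (2021, Assumption 2.2).

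## B Related Work

Several earlier ideas enter the arguments above.

- **Inference without design assumptions.** Meinshausen (2015) gives valid tests for groups of variables under very weak conditions on the design. Inverting tests over supports, as Algorithm 1 does, is the principle of model confidence sets (Ferrari and Yang, 2015). What we add is the margin and the two bounds in which it appears.
- **Unknown waveforms.** The scale $\sigma^2/\sqrt{\sigma^2+T}$ appears in minimax rates for singular subspaces, with σ the smallest nonzero singular value (Cai and Zhang, 2018). Lemma 1 uses the whole spectrum of a given signal and an arbitrary competing subspace. Using the fitted signal to direct a residual test is familiar from instrumental variables (Kleibergen, 2002).
- **Moment matching.** The construction on a single line is standard in super-resolution (Donoho, 1992). Exponents that grow with the number of spare components also occur in overfitted mixtures (Heinrich and Kahn, 2018).
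- **Geometry of clusters.** The closest work is that of Diab and Batenkov (2024). For ℓ given nodes in the plane, they find a conditioning exponent $\ell-1$ on a line and $O(\sqrt\ell)$ in general position. Our exponent $s_0/w$ arises when the patch is given and the other nodes are chosen adversarially.
- **Cayley–Bacharach sets.** Small sets of points that are exactly dependent for polynomials of high degree are known to lie on special varieties of low degree (Levinson and Ullery, 2021; Picoco, 2022). We need a statement that survives degeneration, and limits of ideals of points need not be saturated (Jelisiejew and Mańdziuk, 2022). Lemma 3 obtains one through a classical kind of residue interpolation formula (Berndtsson, 1983).
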